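# Stable collapse of penalized alternating projections for weighted low-rank Hankel matrix optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized method of alternating projections (pMAP) of Shen, Chen, Qi and Xiu has global guarantees of KKT type. We show that they cannot be strengthened to exclude feasible descent directions at the limit. Fix a rank $r$ and a bound $\gamma$ on the factor by which the penalty parameter $\rho$ grows in one step. For every size $k\times k$ or $k\times(k+1)$ with $k\ge C\gamma^3r$, we construct a ball of unweighted data on which pMAP, started at zero, converges to the zero matrix whenever $\rho\to\infty$. Zero is not Bouligand stationary, yet for each fixed $\rho$ the method converges linearly to a strict local minimizer of the penalized problem. The data may be real or complex, and the spectral radius allowed for their perturbation does not depend on $k$. The same collapse occurs on an open set of data for every positive Hankel weight matrix if the initial penalty is large enough, and on noiseless data of rank $r$ for suitable weights. We also determine how large a singular value gap is needed to rule out non-stationary limits. A ratio $\sigma_r/\sigma_{r+1}$ of order $\rho$ suffices, while real examples with $r=2$ show that no smaller power of $\rho$ does.

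**Keywords** Hankel matrix · Alternating projections · Quadratic penalty · Bouligand stationarity · Singular value gap

**Mathematics Subject Classification** 47B35 · 65F55 · 90C26 · 90C30

## 1 Introduction

This paper concerns the limits of the penalty approach to the problem

$$\min\ f(X):=\tfrac12\|W\circ(X-A)\|^2,\quad\text{s.t. } X\in\mathbb M_r\cap\mathbb H. \tag{1}$$

Here $\mathbb H$ consists of the real or complex $k\times\ell$ Hankel matrices, $\mathbb M_r$ of the matrices of rank at most $r$, and $\|\cdot\|$ is the Frobenius norm. The data $A$ and the nonnegative weights $W$ are Hankel, and $\circ$ is the entrywise product. We first recall the method under study, then discuss related work and describe our results.

### 1.1 The method of pMAP

Let $d(X)$ be the distance from $X$ to $\mathbb M_r$. Shen, Chen, Qi and Xiu [9] minimize $F_\rho:=f+\frac\rho2d^2$ over $\mathbb H$ by the iteration

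$$X^{\nu+1}=\frac{W^{(2)}\circ A+\rho_\nu\,\phi(X^\nu)}{\rho_\nu+W^{(2)}},\qquad \phi:=\Pi_{\mathbb H}\Pi_{\mathbb M_r}, \tag{2}$$

where $W^{(2)}=W\circ W$, the division is entrywise, and $\Pi$ denotes a nearest-point projection. The map $\phi$ is one step of Cadzow's method of alternating projections (MAP) [1].

Three guarantees are proved in [9]. As $\rho\to\infty$, limits of approximate critical points of $F_\rho$ satisfy, under a qualification condition,

$$0\in\nabla f(X)+\lambda\,\partial d(X)+\mathbb H^\perp\quad\text{for some }\lambda. \tag{3}$$

From a feasible start with a large fixed $\rho$, accumulation points of pMAP are approximate KKT points. Finally, for $W>0$, convergence is linear if the ratio $\sigma_r/\sigma_{r+1}$ at an accumulation point exceeds a threshold that grows linearly in $\rho$. The experiments in [9] multiply $\rho$ by $1.1$ at each step, up to a cap.

We call a feasible point *stationary* if $f$ has no descent direction in the tangent cone of $\mathbb M_r\cap\mathbb H$ there. This is Bouligand stationarity. We ask whether pMAP approaches such points as $\rho\to\infty$, at least for generic data.

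### 1.2 On non-stationary limits

Low-rank methods can go wrong where the rank drops. Levin, Kileel and Boumal [5] constructed a polynomial objective for which a tangent-cone gradient method converges to a non-stationary matrix. They also showed that a second-order method on a smooth parametrization avoids this. Olikier and Waldspurger [7] proved that gradient descent with exact projections onto the feasible set avoids it too.

Less is known for penalty methods. Kanzow and Lapucci [3] obtain the weaker Mordukhovich stationarity for penalty decomposition, under a regularity condition. Shen and Mitchell [10] exhibit KKT points of a complementarity penalty whose limit is not a KKT point. For Hankel constraints, Liu, Markovsky, Pong and Takeda [6] combine a penalty phase with pseudo-projections, whose justification assumes that the rank does not drop.

The closest example is due to Knirsch, Petz and Plonka [4, Sect. 5]. It is a $3\times3$ matrix, supported on alternate anti-diagonals, for which MAP with $r=1$ tends to zero. Our matrices also have periodic support. A single symmetric example, however, does not show that failure survives noise, or the term in (2) that pulls every iterate towards the data. We are not aware of an earlier example in which pMAP has a non-stationary limit on an open set of data.

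### 1.3 Our approach and main contributions

At a Hankel matrix of rank $r$, the derivative of $\phi$ has the eigenvalue $1$. Our main observation is that near certain trains of equally spaced pulses, $\phi$ contracts *every* Hankel direction, by a factor as small as we wish. The rescaled iterates $(1+\rho_\nu)X^{\nu+1}$ are then trapped in a bounded set. This gives the following results.

(i) For every $r$, every bound $\gamma$ on $\rho_{\nu+1}/\rho_\nu$, and all nearly square sizes with $k\ge C\gamma^3r$, pMAP started at zero collapses to the non-stationary point $0$ as $\rho_\nu\to\infty$, on an open set of data (Theorem 1). Without weights, the start $X^0=A$ collapses too if $\rho_0\le\gamma$. For $r=1$ and $\gamma=1.1$, a series of length $999$ with three nonzero terms is enough (Proposition 1).

(ii) The collapse follows a branch of nondegenerate local minimizers of $F_\rho$, so second-order tests on the subproblems do not detect it. With suitable positive weights it occurs even when $A$ has rank $r$ and is the unique solution of (1).

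(iii) If $\sigma_r/\sigma_{r+1}\ge c\rho$ for some $c>0$ along approximate critical points, their limits are stationary. For every $\theta<1$ this fails with $\rho^\theta$ in place of $\rho$, already for real unweighted data and $r=2$ (Theorem 2). The linear order of the gap assumed in [9] is therefore the least power that certifies stationarity.

Sect. 2 collects the tools, Sect. 3 proves (i) and (ii), and Sect. 4 proves (iii). We conclude in Sect. 5.

## 2 Preliminaries

This section identifies the rank-deficient stationary points, computes the derivative of $\phi$, and rescales the iteration.

### 2.1 Notation

We take $k\le\ell$ and $n=k+\ell-1$, and number rows and columns from $0$. A series $x=(x_0,\dots,x_{n-1})$ generates $\mathcal H(x)=(x_{i+j})$. Anti-diagonal $t$ has $m_t=\min\{t+1,k,n-t\}$ entries, and $\Pi_{\mathbb H}$ averages over each anti-diagonal. We write $\|\cdot\|_2$ for the spectral norm and $|\cdot|$ for the Euclidean norm. Matrix spaces carry the real inner product $\operatorname{Re}\operatorname{tr}(X^*Y)$.

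A *$\gamma$-schedule* is a sequence with $0<\rho_\nu\le\rho_{\nu+1}\le\gamma\rho_\nu$. It may be chosen adaptively and may stay constant for any number of steps. A *pulse train* is a Hankel matrix equal to $1$ on the anti-diagonals in one residue class modulo some $M$, called its *pulses*, and equal to $0$ elsewhere.

**Lemma 1** *A feasible $X$ of rank less than $r$ is stationary only if $f(X)=0$.*

**Proof** The rank-one matrices $Z=\mathcal H(1,z,\dots,z^{n-1})$, $z\in\mathbb R$, span $\mathbb H$, and $X+\tau Z$ is feasible for every scalar $\tau$. Hence stationarity makes $\nabla f(X)=W^{(2)}\circ(X-A)$ orthogonal to $\mathbb H$. Being Hankel, it vanishes. □

### 2.2 The derivative of the MAP step

Suppose that $Y=U\Sigma V^*$ is a full singular value decomposition with $\sigma_r>\sigma_{r+1}$. Near $Y$, the map $\Pi_{\mathbb M_r}$ is the smooth gradient of the convex function $\frac12\sum_{i\le r}\sigma_i^2$; see [9, Sects. 2.1 and 4]. Let $Q_Y$ be the Hessian form of this function. Then $D\phi(Y)$ is the positive semidefinite operator on $\mathbb H$ with quadratic form $Q_Y$.

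Put $\widehat E=U^*EV$, indexed from $1$, with missing entries and singular values read as zero. Second-order perturbation of the sum of the $r$ largest eigenvalues of $(Y+\tau E)(Y+\tau E)^*$ gives

$$Q_Y(E)=\sum_{i,j\le r}|\widehat E_{ij}|^2+\sum_{i\le r<j}\frac{\sigma_i^2(|\widehat E_{ij}|^2+|\widehat E_{ji}|^2)+2\sigma_i\sigma_j\operatorname{Re}(\widehat E_{ij}\widehat E_{ji})}{\sigma_i^2-\sigma_j^2}. \tag{4}$$

The real case is the formula of Feppon and Lermusiaux [2] used in [9].

Let $P_m$ and $P_m'$ project onto the leading $m$ left and right singular vectors. For $m\ge r$, put $\kappa_m=\sigma_r/(\sigma_r-\sigma_{m+1})$. The fraction in (4) is at most $\kappa_{j-1}(|\widehat E_{ij}|^2+|\widehat E_{ji}|^2)$. Therefore

$$Q_Y(E)\le\kappa_m\big(\|P_rE\|^2+\|EP_r'\|^2\big)+\kappa_r\big(\|P_rEP_m'\|^2+\|P_mEP_r'\|^2\big), \tag{5}$$

$$Q_Y(E)\le\kappa_r\big(\|P_rE\|^2+\|EP_r'\|^2\big)\le2r\kappa_r\|E\|_2^2. \tag{6}$$

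### 2.3 Rescaling

Put $\rho_{-1}=0$ and $Y^\nu=(1+\rho_{\nu-1})X^\nu$. The map $\phi$ is positively homogeneous. Thus, for any pulse train $B$, iteration (2) becomes

$$Y^{\nu+1}=D_\nu\circ B+N_\nu+T_\nu\circ\phi(Y^\nu), \tag{7}$$

with the Hankel matrices

$$D_\nu=\frac{1+\rho_\nu}{\rho_\nu+W^{(2)}},\qquad N_\nu=D_\nu\circ(W^{(2)}\circ A-B),\qquad T_\nu=\frac{\rho_\nu D_\nu}{1+\rho_{\nu-1}}.$$

For a $\gamma$-schedule and $\nu\ge1$, the entries of $T_\nu$ lie between $0$ and $(1+\rho_\nu)/(1+\rho_{\nu-1})\le\gamma$. If $W\equiv1$, then $D_\nu\equiv1$, $N_\nu=A-B$ and $T_0\equiv\rho_0$.

## 3 The collapse of pMAP

We now construct bounded invariant sets for (7). We begin with an example whose singular vectors are explicit, and then treat arbitrary ranks and growth factors.

### 3.1 An example with three pulses

**Proposition 1** *Let $r=1$, $k=334$, $\ell=666$, and let $B$ have its pulses at $t=166,499,832$. There is $\eta>0$ with the following property. Let $W\equiv1$ and $\|A-B\|\le\eta$, and take any $1.1$-schedule tending to infinity. If $X^0=0$, or if $X^0=A$ and $\rho_0\le1.1$, then $X^\nu\to0$, and $0$ is not stationary.*

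**Proof** Put $M=333$. Each row of $B$ contains two ones, $M$ columns apart. Rows $0$ and $M$ coincide, and all other pairs of rows have disjoint supports. The nonzero singular values are thus $\sigma_1=2$ and $\sigma_2=\dots=\sigma_M=\sqrt2$. Their right singular vectors are the vectors $(e_i+e_{i+M})/\sqrt2$, $0\le i<M$, and the leading pair is

$$u=(e_0+e_M)/\sqrt2,\qquad v=(e_{166}+e_{499})/\sqrt2.$$

The pulses have $k/2$, $k$ and $k/2$ entries, so $\phi(B)=(2/k)B$.

Let $E=\mathcal H(x)$. Formula (4) and the inequality $2\sqrt2|ab|\le\frac14|a|^2+8|b|^2$ give

$$Q_B(E)\le|u^TE|^2+\tfrac54\sum_{j\le M}|\widehat E_{1j}|^2+10|Ev|^2. \tag{8}$$

Columns $166$ and $499$ contain at most a fraction $2/k$ of any anti-diagonal, so $|Ev|^2\le(2/k)\|E\|^2$. The first two terms of (8) equal

$$\sum_{i=0}^{M-1}\Big(\tfrac12|x_i+x_{i+M}|^2+\tfrac12|x_{i+M}+x_{i+2M}|^2+\tfrac5{16}|x_i+2x_{i+M}+x_{i+2M}|^2\Big).$$

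The three variables in summand $i$ occur $i+1$, $k$ and $M-i$ times in $E$. By the Cauchy–Schwarz inequality, the summand is at most

$$\frac{13}{16}\Big(\frac1{i+1}+\frac1{M-i}\Big)+\frac9{4k}$$

times their contribution to $\|E\|^2$. Consequently

$$\|D\phi(B)\|\le\frac{13}{16}\Big(1+\frac1M\Big)+\frac{89}{4k}<0.89.$$

By homogeneity and continuity, there is $\theta\in(0,1)$ such that $\phi$ is $0.9$-Lipschitz on the convex set

$$\{yB+\Delta:\ 1\le y\le2,\ \Delta\in\mathbb H,\ \|\Delta\|\le\theta\}.$$

Take $\eta=\theta/100$. This set contains $A$. It is invariant under (7) when $T_\nu\le1.1$, because $1+4.4/k\le2$ and $\eta+0.99\,\theta=\theta$. For either start it contains $Y^1$, so $\{Y^\nu\}$ is bounded and $X^\nu\to0$. Lemma 1 completes the proof. □

### 3.2 Pulse trains of any rank

Fix an integer $K\ge100$. Let $k\ge(K^3+1)r$ and $\ell\in\{k,k+1\}$, and write

$$M=\lfloor(k-r)/K\rfloor\ge K^2r,\qquad k=KM+k_0,\qquad \ell=KM+\ell_0.$$

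Then $r\le k_0\le\ell_0\le r+K$, and so $k_0+\ell_0-r\le M$. Let $B$ be the train with pulses at $t\equiv r-1\pmod M$. These are $t_s=r-1+sM$ for $0\le s\le2K$.

The iteration changes the heights of the pulses, most of all at the two ends. We therefore work with the compact convex set $\mathcal K$ of real Hankel matrices supported on the pulses, with heights

$$1\le y_s\le2\quad(0<s<2K),\qquad 1\le y_0,\,y_{2K}\le2+K/5.$$

After permuting rows and columns, each $Y\in\mathcal K$ is a direct sum of $M$ blocks. Block $i$, for $0\le i<M$, uses the rows congruent to $i$ and the columns congruent to $r-1-i$.

For $i<r$ the block is $H=(y_{p+q})_{p,q=0}^K$. We call these $r$ blocks *large*. For $i\ge r$ the block has entries $y_{p+q+1}$, with $K$ or $K+1$ rows and columns. It has $K+1$ rows only if $i<k_0$, and $K+1$ columns only if $i\ge M+r-\ell_0$. These conditions exclude each other. Hence it is a submatrix of $H'$ or of its transpose, where $H'$ is $H$ without its first row. In particular, $\|B\|_2=K+1$.

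**Lemma 2** *Let $Y\in\mathcal K$ and $\mu=2.5/\sqrt K$.*

*(i) We have $\sigma_M\ge K$ and $\sigma_{M+1}\le0.71K$. The leading $M$ singular pairs can be chosen one in each block, with entries in $[0,\mu]$.*

*(ii) The leading $r$ pairs belong to the large blocks, and*

$$K+1\le\sigma_1=\sigma_r\le2.25K,\qquad \sigma_r\ge\Big(1+\frac1{9K}\Big)\sigma_{r+1}.$$

**Proof** (i) Let $Z$ be a block or $H'$, of size $p\times q$. Its entries are at least $1$, so $\sigma_1(Z)\ge\sqrt{pq}\ge K$. It is the sum of a matrix with entries in $[1,2]$ and a matrix with at most two nonzero entries. These lie in distinct rows and columns and belong to $[0,K/5]$. Subtracting the constant matrix with entries $3/2$ gives

$$\sigma_2(Z)\le(K+1)/2+K/5\le0.71K.$$

By the Perron–Frobenius theorem, the leading unit singular vectors $u,v$ of $Z$ are positive. From $\sigma_1(Z)u=Zv$ we get $\max u_i\le2/\sqrt K+\frac15\max v_j$. The same holds with $u$ and $v$ exchanged, so both maxima are at most $\mu$.

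(ii) The same decomposition gives $K+1\le\sigma_1(H)\le2(K+1)+K/5\le2.25K$. Let $(\sigma',u,v)$ be the leading singular triple of $H'$, which has only one exceptional entry. Then

$$\sigma'=u^TH'v\le2\sqrt K\sum_jv_j+\frac K5\mu^2=2\sqrt K\sum_jv_j+\frac54.$$

The first row of $H$ has entries at least $1$, and $\sigma'\ge100$. Thus

$$\sigma_1(H)^2\ge|Hv|^2\ge\sigma'^2+\Big(\sum_jv_j\Big)^2\ge\sigma'^2\Big(1+\frac{0.24}K\Big)\ge\sigma'^2\Big(1+\frac1{9K}\Big)^2.$$

Apart from the $r$ copies of $\sigma_1(H)$, every singular value of $Y$ is at most $\sigma'$. □

The gap after $\sigma_r$ is narrow, so $\kappa_r$ is of order $K$. The next lemma shows that Hankel perturbations couple the leading singular vectors weakly enough to compensate.

**Lemma 3** *There is an absolute constant $C_1\ge1$ such that the following holds. If $Y\in\mathbb H$ is within spectral distance $2/K$ of $\mathcal K$, then $\sigma_r(Y)>\sigma_{r+1}(Y)$ and, for all $E\in\mathbb H$,*

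$$\|D\phi(Y)E\|\le\frac{C_1}K\|E\|,\qquad \|D\phi(Y)E\|\le\sqrt{80C_1r}\,\|E\|_2.$$

**Proof** First let $Y\in\mathcal K$. Write $E=E_1+E_2+E_3$, where $E_3$ contains the anti-diagonals with $m_t\ge M$, and $E_1,E_2$ contain the remaining ones at the two ends.

Each of $E_1,E_2$ is supported in an $M\times M$ corner, which contains one row and one column of each block. Lemma 2(i) gives, for $j=1,2$,

$$\|P_ME_j\|\le\mu\|E\|,\qquad \|P_ME_jP_M'\|\le\mu^2\|E\|.$$

On an anti-diagonal with $m_t\ge M$, the fraction of entries lying in rows of large blocks is at most

$$r\lceil m_t/M\rceil/m_t\le2r/M\le2/K^2. \tag{9}$$

Hence $\|P_rE_3\|\le\sqrt2\|E\|/K$. Adding these estimates, and repeating the argument for columns, we obtain

$$\|P_rE\|,\ \|EP_r'\|\le\frac6{\sqrt K}\|E\|,\qquad \|P_rEP_M'\|,\ \|P_MEP_r'\|\le\frac{14}K\|E\|. \tag{10}$$

Now perturb $Y$ by at most $2/K$ in spectral norm. By Lemma 2, the gaps after $\sigma_r$ and $\sigma_M$ were at least $1/9$. By Weyl's inequality, the perturbed matrix keeps half of each gap and satisfies $\kappa_r\le40K$ and $\kappa_M\le4$.

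Wedin's theorem [12] implies that a perturbation of spectral norm $\epsilon$ moves $P_m$ and $P_m'$ by at most $2\epsilon/g$ in that norm, provided $g=\sigma_m-\sigma_{m+1}>2\epsilon$. The four projections in (10) therefore move by at most $36/K$, and (10) persists with larger absolute constants.

Inequality (5) with $m=M$ now gives $Q_Y(E)\le(C_1/K)\|E\|^2$, which is the first claim. For a unit $E'\in\mathbb H$, the Cauchy–Schwarz inequality and (6) give

$$\langle E',D\phi(Y)E\rangle^2\le Q_Y(E')Q_Y(E)\le\frac{C_1}K\cdot80rK\|E\|_2^2,$$

which is the second. □

### 3.3 The main result

Multiplying $W^{(2)}$ and all $\rho_\nu$ by one constant leaves (2) unchanged. The restriction $W\le1$ below is thus only a normalization.

**Theorem 1** *There are absolute constants $C,c>0$ with the following property. Let $r\ge1$, $\gamma\ge1$, $k\ge C\gamma^3r$, $\ell\in\{k,k+1\}$ and $\eta=c/(\gamma^2\sqrt r)$. There is a pulse train $B$ with $\|B\|_2\le C\gamma$ for which the conclusions below hold, over either field. Run pMAP from $X^0=0$ with any $\gamma$-schedule, in any of these cases:*

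*(a) $W\equiv1$ and $\|A-B\|_2\le\eta$;*

*(b) $0\le W\le1$, $\|W^{(2)}\circ A-B\|\le\eta/2$ and $\rho_0\ge2$;*

*(c) $A$ and $W$ equal $1$ on the pulses, $W=\delta$ elsewhere, and $\delta^2(1+1/\rho_0)\|A-B\|\le\eta$.*

*Then the following hold.*

*(i) For all $\nu\ge0$, $\|X^{\nu+1}\|_2\le C\gamma/(1+\rho_\nu)$. If $\rho_\nu\to\infty$, the iterates converge to $0$, which is not stationary.*

*(ii) If $\rho_\nu=\rho$ for $\nu\ge\nu_0$, the iterates converge to a local minimizer $X_\rho$ of $F_\rho$ on $\mathbb H$, at which the Hessian is at least $\frac\rho2I$. Moreover,*

$$\|X^{\nu+1}-X_\rho\|\le\tfrac12\|X^\nu-X_\rho\|\qquad(\nu>\nu_0).$$

*In case (a), the conclusions also hold for $X^0=A$ if $\rho_0\le\gamma$, and for every $X^0\in\mathbb H$ with $\rho_0\|X^0\|\le\eta$.*

**Proof** Take $K=\lceil\gamma\max\{100,2C_1\}\rceil$. For $C$ large enough, the construction of Sect. 3.2 applies. For $c$ small enough, $\gamma\sqrt{80C_1r}\,\eta\le1/(2K)$, and in particular $\eta\le1/K$. Define

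$$\mathcal T=\{Y_0+N+\Delta:\ Y_0\in\mathcal K,\ N,\Delta\in\mathbb H,\ \|N\|_2\le\eta,\ \|\Delta\|\le1/K\}.$$

This set is compact and convex, and Lemma 3 applies throughout it. In all three cases, $D_\nu\circ B$ has heights in $[1,3/2]$ and $\|N_\nu\|_2\le\eta$. For case (c), note that $W^{(2)}\circ A-B=\delta^2(A-B)$.

We claim that (7) maps $\mathcal T$ into itself whenever $0\le T_\nu\le\gamma$. The image of $Y=Y_0+N+\Delta$ is

$$\big[D_\nu\circ B+T_\nu\circ\phi(Y_0)\big]+N_\nu+T_\nu\circ\big(\phi(Y)-\phi(Y_0)\big). \tag{11}$$

By Lemma 2, $\Pi_{\mathbb M_r}(Y_0)$ is supported on the large blocks, with entries between $0$ and $2.25K\mu^2<15$. Hence $\phi(Y_0)$ is supported on the pulses, with heights in $[0,15]$. Each interior pulse has at least $M$ entries, so by (9) its height is at most $30/K^2$. Since

$$\tfrac32+30\gamma/K^2\le2\qquad\text{and}\qquad\tfrac32+15\gamma\le2+K/5,$$

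the bracket in (11) belongs to $\mathcal K$. Next, apply Lemma 3 along the segments from $Y_0$ to $Y_0+N$ and from there to $Y$. The last term in (11) has Frobenius norm at most

$$\gamma\Big(\sqrt{80C_1r}\,\eta+\frac{C_1}{K^2}\Big)\le\frac1K.$$

This proves the claim.

If $X^0=0$, then $Y^1=D_0\circ B+N_0\in\mathcal T$. In case (a), $Y^1=A+\rho_0\phi(X^0)$ for any start. This lies in $\mathcal T$ by the claim if $X^0=A$ and $\rho_0\le\gamma$. It also does so if $\rho_0\|X^0\|\le\eta$, because $\|\phi(X^0)\|\le\|X^0\|$.

(i) We have $Y^\nu\in\mathcal T$, and hence $\|Y^\nu\|_2\le3K$, for all $\nu\ge1$. In each case $f(0)>0$, so $0$ is not stationary by Lemma 1.

(ii) For $\nu>\nu_0$, the map (7) is independent of $\nu$ and has $T_\nu\le1$. It contracts $\mathcal T$ by the factor $C_1/K\le1/2$. Write its fixed point as $(1+\rho)X_\rho$. The fixed point equation says that $X_\rho$ is a critical point of $F_\rho$ on $\mathbb H$. Since $Q_Y$ is unchanged by positive scaling of $Y$, the Hessian form there is

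$$\|W\circ E\|^2+\rho\big(\|E\|^2-Q_{X_\rho}(E)\big)\ge\tfrac\rho2\|E\|^2.\qquad\square$$

**Remark 1** (On the KKT guarantees) Nothing here contradicts the theorems of [9]. The start $0$ is feasible, and $d(X_\rho)=O(1/\rho)$. The unit matrices $(X_\rho-\Pi_{\mathbb M_r}(X_\rho))/d(X_\rho)$ belong to $\partial d(X_\rho)$ by [8, Ex. 8.53], and the multipliers $\rho\,d(X_\rho)$ are bounded. Passing to the limit shows that $0$ satisfies (3). Thus (3) cannot be replaced by stationarity, even for almost all data and nondegenerate local minimizers of the subproblems.

**Remark 2** (On what is lost) Let $S$ be a set of $r$ distinct $M$th roots of unity, closed under conjugation. Let $A_*$ be generated by $a_t=r^{-1}\sum_{\omega\in S}\omega^{t-r+1}$. It is real, has rank $r$, and equals $1$ on the pulses. Case (c) applies to $A=A_*$ for all small $\delta>0$. The optimal value is then zero, attained only at $A_*$, whereas pMAP tends to $f(0)>0$.

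The loss is also real without weights. For $A=B$, take $X=(r/M)A_*$. Counting the ones in $B$ gives $\langle B,X\rangle\ge rK^2$. Orthogonality over $K+1$ full periods gives $\|X\|^2\le r(K+1)^2$. So $X$ achieves over 95% of the decrease $r(K+1)^2/2$ from $f(0)$ attained by the unstructured truncated SVD, while the limit of pMAP achieves none. By (b), no fixed positive weight matrix removes the collapse when $\rho_0\ge2\max W_{ij}^2$.

**Remark 3** (On noise and path following) The radius in (a) is independent of $n$. The matrix $\mathcal H(e)$ is a submatrix of an anti-circulant, so its spectral norm is at most the largest modulus of the unnormalized discrete Fourier transform of $e$. It follows that Gaussian white noise with $|e|$ of order $\eta/\sqrt{\log n}$ preserves the collapse with high probability. For comparison, the series generating $B$ has norm $\sqrt{2K+1}$.

Exact path following does not help either. In case (a), $X_\rho$ is continuous in $\rho>0$ because the contraction is uniform. A global minimizer $X$ of $F_\rho$ is a fixed point of (2) by the descent estimate [9, Thm. 2(i)], and so $\|X\|\le\|A\|$. If $\rho\|A\|\le\eta$, Theorem 1 with $X^0=X$ gives $X=X_\rho$. The branch ending at zero therefore begins as the branch of global minimizers.

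**Remark 4** (On the unsquared penalty) The conclusion of [9] raises the problem of majorizing $f+\lambda d$. The natural bound

$$d(X)\le\frac{\|X-\Pi_{\mathbb M_r}(X^\nu)\|^2+d(X^\nu)^2}{2d(X^\nu)}$$

leads to (2) with $\rho_\nu=\lambda/d(X^\nu)$. In case (a) with $X^0=A$, this gives $T_\nu\equiv\lambda/d(Y^\nu)$. The block structure and Lemma 2 show that $\frac12K\sqrt M\le d\le3K\sqrt M$ on $\mathcal T$. Suppose that $\gamma\ge12$ and $6\le\lambda/(K\sqrt M)\le\gamma/2$. By induction, $Y^\nu\in\mathcal T$ and $2\le T_\nu\le\gamma$. Hence $\rho_\nu\to\infty$, and this method collapses too.

## 4 The gap needed for stationarity

The ratio $\sigma_r/\sigma_{r+1}$ stays bounded in Sect. 3. One might hope that a large ratio, meaning that the iterates have numerical rank $r$, excludes a non-stationary limit. This section finds the power of $\rho$ that is required.

**Theorem 2**

*(i) Let $\rho_j\to\infty$ and $X_j\in\mathbb H$. Suppose that, for some $c>0$,*

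$$\nabla f(X_j)+\rho_j\big(X_j-\phi(X_j)\big)\to0,\qquad \sigma_r(X_j)\ge c\rho_j\,\sigma_{r+1}(X_j).$$

*Then every accumulation point of $\{X_j\}$ is feasible and stationary.*

*(ii) For every $\theta<1$ there is a real instance with $r=2$, $k=3$ and $W\equiv1$ such that the following holds. For all large $\rho$, $F_\rho$ has a local minimizer $X_\rho$ on $\mathbb H$ that is an attracting fixed point of pMAP and satisfies $\sigma_2(X_\rho)\ge\rho^\theta\sigma_3(X_\rho)$. As $\rho\to\infty$, $X_\rho$ converges to a non-stationary matrix.*

**Proof** (i) The matrices $\Lambda_j=\rho_j(X_j-\Pi_{\mathbb M_r}(X_j))$ satisfy $\|\Lambda_j\|_2\le\sigma_r(X_j)/c$. Pass to a subsequence with $X_j\to X$ and $\Lambda_j\to\Lambda$. Then $X$ is feasible, and

$$\nabla f(X)+\Lambda\in\mathbb H^\perp,\qquad X^*\Lambda=0,\qquad \Lambda X^*=0,\qquad \|\Lambda\|_2\le\sigma_r(X)/c.$$

If $X$ has rank less than $r$, then $\Lambda=0$. Otherwise $\Lambda$ is normal to the manifold of rank-$r$ matrices at $X$. In both cases $\nabla f(X)$ is orthogonal to every tangent direction of the feasible set.

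(ii) We design the data so that $f$ has a very flat valley, along which one of two exponential components vanishes. Fix an integer $J\ge4$ with $1-1/(J-1)>\theta$, and let $n=2J+4$. Identify series with Hankel matrices, so that $\langle x,x'\rangle=\sum m_tx_tx_t'$. Put $\alpha(z)=(z^t)_{t<n}$ and $\widehat x=\alpha(2)$. With parameters $\beta>0$ and $b_j$ to be chosen, let

$$R(\xi)=\sum_tR_t\xi^t=-\frac\beta8\xi^2(\xi-2)^2+\sum_{j=2}^{J+1}b_j\,\xi^{J+2}(\xi-2)^j.$$

The data are $a_t=\widehat x_t+R_t/m_t$. Thus $\langle a-\widehat x,\alpha(z)\rangle=R(z)$ and $R''(0)=-\beta$. All functions below are analytic near the origin.

**Step 1** (The valley) Let $x=c_1\alpha(2+s)+c_2\alpha(z)$ be the projection of $a$ onto the span of these two vectors, and put $\Theta(s,z)=f(x)$. The projection of $a-\widehat x$ is $O(s^2+z^2)$. Hence the values and first derivatives of $x,c_1,c_2$ at the origin are those for $R=0$.

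At the origin we thus have $x=\widehat x$, $c_1=1$ and $c_2=0$, and their $z$-derivatives vanish. Moreover,

$$\partial_sx=\alpha'(2)+(\partial_sc_1)\alpha(2)+(\partial_sc_2)\alpha(0)$$

is orthogonal to $\alpha(0)$ and to $\alpha(2)$. The first condition gives $\partial_sc_2=-\partial_sc_1$. The second then reads $\sum_{t\ge1}m_t4^t(t/2+\partial_sc_1)=0$. Therefore $\partial_sc_2>0$.

We have $\partial_z\Theta=-c_2h$, where $h=\langle a-x,\alpha'(z)\rangle$. At the origin, $h=0$ and $\partial_zh=-\beta$, while $h_1:=\partial_sh$ does not depend on $R$. So $h=0$ defines a curve $z(s)$ with $z'(0)=h_1/\beta$, and

$$\Theta(s,z(s)+e)=\Phi(s)+e^2\Gamma(s,e),\qquad \Gamma(s,0)=\kappa s+O(s^2), \tag{12}$$

where $\kappa=\frac\beta2\partial_sc_2(0,0)>0$. Also $\Phi'(0)=-R'(2)=0$.

**Step 2** (Flattening it) Up to an additive constant,

$$\Theta=\min_{c_1,c_2}\Big\{\tfrac12\|c_1\alpha(2+s)+c_2\alpha(z)-\widehat x\|^2-c_1R(2+s)-c_2R(z)\Big\}.$$

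Increasing $b_j$ by $b$ changes this minimum by $-2^{J+2}bs^j+O(|(s,z)|^{j+1})$. It changes $h$ by $O(|(s,z)|^j)$, and hence $z(s)$ by $O(s^j)$. By (12), that displacement affects $\Phi$ only by $O(s^{2j})$. The total change in $\Phi(s)-\Phi(0)$ is therefore $-2^{J+2}bs^j+O(s^{j+1})$. For any $\beta$, we can choose $b_2,\dots,b_J$ in turn so that

$$\Phi(s)=\Phi(0)+s^J/J+O(s^{J+1}), \tag{13}$$

whatever the value of $b_{J+1}$.

**Step 3** (The effect of the penalty) We eliminate $x$ as in variable projection [11]. Let $p\in\mathbb R^3$ be the coefficient vector of $(\xi-2-s)(\xi-z)$, and define $Lx=\mathcal H(x)^Tp$. The map $L$ is onto, its kernel is spanned by $\alpha(2+s)$ and $\alpha(z)$, and $L^T$ is multiplication by the polynomial $p$. Put $\epsilon=1/\rho$ and $\Omega=\operatorname{diag}(m_t)$. The function

$$G(x,s,z)=f(x)+\frac{|Lx|^2}{2\epsilon|p|^2}$$

is minimized in $x$ at

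$$x=a-\Omega^{-1}L^Ty,\qquad y=(L\Omega^{-1}L^T+\epsilon|p|^2I)^{-1}La. \tag{14}$$

The minimum is $\frac12y^TLa$, which is analytic at $\epsilon=0$. It equals

$$\Psi=\Theta-\epsilon\psi+O(\epsilon^2),\qquad \psi=\tfrac12|p|^2|y|^2\big|_{\epsilon=0}.$$

We arrange that $\chi:=\frac{d}{ds}\psi(s,z(s))|_{s=0}$ is positive. At $\epsilon=0$, the vector $y$ is affine in $b_{J+1}$. Its slope $y_1$, viewed as a polynomial, depends only on $(s,z)$ and $J$, and by (14) it satisfies

$$p\,y_1=\xi^{J+2}(\xi-2)^{J+1}+O(s^2+z^2).$$

Put $q=\xi^{J+1}(\xi-2)^{J-1}$. At the origin, $y_1=(\xi-2)q$ and $\partial_sy_1=q$. Let $q_0=|q|^2$, and let $q_1$ be the Euclidean product of the coefficient vectors of $q$ and $\xi q$. The nonzero coefficients of $q$ alternate in sign, so $q_1<0$. For $\psi_1=\frac12|p|^2|y_1|^2$ we get

$$\partial_s\psi_1(0,0)=2(5q_0-4q_1)+5(q_1-2q_0)=-3q_1>0.$$

Now $\chi$ is a quadratic polynomial in $b_{J+1}$ with leading coefficient $\partial_s\psi_1+(h_1/\beta)\partial_z\psi_1$, evaluated at the origin. Choose $\beta$ so large that this coefficient is positive. Then choose $b_2,\dots,b_J$ as in Step 2, and finally $b_{J+1}$ so large that $\chi>0$.

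**Step 4** (The minimizers) Use the coordinates $(s,e)$ of (12), and substitute

$$\epsilon=\tau^{J-1},\qquad s=\tau\bar s,\qquad e=\tau^{J-2}\bar e.$$

By (12) and (13), the equations $\partial_s\Psi=\partial_e\Psi=0$, divided by $\tau^{J-1}$, become

$$\bar s^{J-1}-\chi+O(\tau)=0,\qquad 2\kappa\bar s\bar e-\partial_e\psi(0,0)+O(\tau)=0.$$

The implicit function theorem gives a solution for small $\tau>0$, with $\bar s\to\chi^{1/(J-1)}$. There $\Psi_{ss}$ and $\Psi_{ee}$ are positive, of exact orders $\tau^{J-2}$ and $\tau$, while $\Psi_{se}=O(\tau^{J-2})$. Since $J\ge4$, the Hessian of $\Psi$ is positive definite. So is that of $G$, which is strongly convex in $x$.

Let $X_\rho$ be given by (14). It differs by $O(\epsilon)$ from the projection in Step 1, in which $c_1\to1$ and $c_2$ has exact order $\tau$. Hence $X_\rho\to\mathcal H(\widehat x)$, the value $\sigma_2(X_\rho)$ has exact order $\tau$, and $\sigma_3(X_\rho)=O(\epsilon)$. As $\tau/\epsilon=\rho^{1-1/(J-1)}$, the required gap follows.

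It remains to return from $G$ to $F_\rho$. The roots of $p$ are distinct, so $(s,z)$ are local coordinates for its direction. Thus $p$ locally minimizes the Rayleigh quotient of $X_\rho X_\rho^T$, and is an eigenvector for the least eigenvalue. This eigenvalue is simple. For $X$ near $X_\rho$, the value $F_\rho(X)=f(X)+\frac\rho2\sigma_3(X)^2$ therefore equals $G(X,s',z')$ at a nearby $(s',z')$. It follows that $F_\rho$ has a local minimum at $X_\rho$ with positive definite Hessian.

The derivative of the pMAP step there is

$$\frac\rho{1+\rho}D\phi(X_\rho)=I-\frac{\nabla^2F_\rho(X_\rho)}{1+\rho}.$$

Its eigenvalues lie in $[0,1)$, so $X_\rho$ is attracting. Finally, $\mathcal H(\widehat x)$ has rank one and $\widehat x\ne a$. It is not stationary by Lemma 1. □

**Remark 5** (On genericity) The data in Theorem 2(ii) are tuned, and we do not claim that its minimizers are reached from a standard start. An arbitrarily large *constant* ratio, however, fails on an open set of real $3\times3$ data with $r=1$.

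To see this, take $Y=\mathcal H(\omega,0,-1,0,-1)$ with $\omega>2$. It has one eigenvalue above $\omega$ and two in $(-2,0)$. Let $u$ be its leading eigenvector. By (4), $Q_Y(E)<\|E\|^2$ for every symmetric $E$ that is not a multiple of $uu^T$, and $uu^T$ is not Hankel. Hence $\|D\phi(Y)\|<1$. For $A$ near $Y-\phi(Y)\ne0$ and large $\rho$, the equation $Y'=A+\frac\rho{1+\rho}\phi(Y')$ has a solution near $Y$. The attracting fixed points $Y'/(1+\rho)$ tend to zero while $\sigma_1/\sigma_2>\omega/2$.

## 5 Conclusion

When the penalty grows to infinity by bounded factors, pMAP can converge to the zero matrix on an open set of data, following nondegenerate local minimizers of its subproblems. Its KKT guarantees therefore cannot be upgraded to stationarity by genericity or by solving the subproblems more accurately. Monitoring the singular values does give a certificate, provided that $\sigma_r/\sigma_{r+1}$ keeps pace with $\rho$, and no smaller power is sufficient in general.

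We have not optimized the size in Theorem 1. Homogeneity gives $Q_Y(Y)=\|\Pi_{\mathbb M_r}(Y)\|^2\ge(r/k)\|Y\|^2$, so $\gamma\phi$ can be a local contraction only if $k>\gamma r$. The linear dependence on $r$ is thus optimal for this mechanism, while the best power of $\gamma$ remains open.
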